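# The Limits of Sampler Regularisation in Diffusion Models: Matching Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model that is trained and sampled exactly returns noisy copies of its training data. Farghly, Rebeschini, Deligiannidis and Doucet proposed that discretising the sampler acts as a regulariser. We determine the size of this effect for $N$ samples on a $d$-dimensional manifold, measuring KL divergence at a terminal noise variance $\epsilon$. Their bound grows polynomially in $1/\epsilon$ when $N$ is polynomially smaller than $\epsilon^{-d/2}$. In that regime, we show that their sampler, run with the empirical score and fixed coarseness $\kappa\le1$, has worst-case error of exact order $\kappa^{-1}\log^2(1/\epsilon)+N^{-4/d}/\epsilon$. No time grid improves the second term, even on the sphere. A single long final step removes the first. With this step, the fully memorised score generalises as soon as $N\gg\epsilon^{-d/4}$, the square root of the sample size needed under exact sampling. No learning algorithm has a smaller threshold.

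## 1 Introduction

Diffusion models (Ho et al., 2020) generate data by reversing a noising process. Let $\nu$ be the data distribution on $\mathbb R^D$ and let $p_t=\nu*\mathcal N(0,tI)$. The model starts from noise, applies a learned denoiser along a decreasing grid of noise levels, and stops at a small level $\epsilon$. Its output law $q$ should approximate $p_\epsilon$.

Given a dataset $S=\{x_1,\dots,x_N\}$, the empirical score matching loss is minimised by the *empirical score* $(\hat m(y,t)-y)/t$, where

$$\hat m(y,t)=\sum_{i=1}^N w_i x_i,\qquad w_i=\frac{e^{-|y-x_i|^2/2t}}{\sum_j e^{-|y-x_j|^2/2t}}.\tag{1}$$

Exact sampling with this score gives the smoothed empirical measure $\hat p_\epsilon$, so the model memorises (Pidstrigach, 2022).

Farghly et al. (2025) identify coarse discretisation as one remedy, and call it *sampler regularisation*. Their Proposition 7 bounds $\mathbb E\,\mathrm{KL}(p_\epsilon\|q)$ for a geometric grid of coarseness $\kappa$, when $\nu$ lies on a $d$-dimensional manifold. Even with zero training error, and ignoring factors of their denoising constant, the bound is at least of order

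$$\frac{(1+\kappa)^{-d}}{N\epsilon^{d/2}}+\kappa(1+\kappa)\log^2(1/\epsilon).\tag{2}$$

Their Corollary 8 optimises over $\kappa$. However, (2) tends to zero only if $N\gg\epsilon^{-d/2}$, and at that sample size the terminal noise already fills the gaps between training points. It is therefore unclear whether discretisation can make a memorising model generalise, and how much it can gain.

### 1.1 Our contributions

We answer both questions for their sampler. Write $\rho=N^{-1/d}$ for the spacing of the data.

**Geometric grids.** Suppose $\kappa\le1$ and $\kappa\rho^2/\epsilon$ is polynomially large. We show that the worst-case error with the empirical score is of order

$$\frac{\log^2(1/\epsilon)}{\kappa}+\frac{\rho^4}{\epsilon}.\tag{3}$$

Above $N=\epsilon^{-d/4}$, this replaces the polynomial bound (2) by a polylogarithmic one. The first term is a lower bound for every distribution in our class and every dataset.

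**Arbitrary grids.** On the sphere, the term $\rho^4/\epsilon$ is incurred by every grid and every denoiser with values in the convex hull of the data.

**A long final step.** A fine grid followed by one long step has vanishing error once $N\epsilon^{d/4}\to\infty$. We show that this condition is necessary for every algorithm. The upper bound also allows for training error.

The table shows the error on the sphere when $N\asymp\epsilon^{-\gamma d}$ and $\epsilon\to0$. Every row uses the empirical score.

| Sampler | $0<\gamma<1/4$ | $1/4<\gamma<1/2$ |
|---|---|---|
| Exact | $\gtrsim\epsilon^{2\gamma-1}$ | $\gtrsim\epsilon^{2\gamma-1}$ |
| Geometric grid, fixed $\kappa\le1$ | $\asymp\epsilon^{4\gamma-1}$ | $\asymp\log^2(1/\epsilon)$ |
| Best grid | $\asymp\epsilon^{4\gamma-1}$ | tends to $0$ |

### 1.2 Related works

The closest work besides Farghly et al. (2025) is that of Lyu et al. (2025). They follow exact empirical diffusion with one denoising step and prove a Wasserstein rate of $N^{-2/(d+4)}$, up to logarithms. The idea of a long final step is theirs, as is the observation that a step from level $t$ lands within about $t$ of the manifold. Smoothing their bound gives convergence in total variation for $N\gg\epsilon^{-1-d/4}$, up to logarithms. We obtain the optimal threshold $\epsilon^{-d/4}$, in KL divergence and for a fully discrete sampler.

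Farghly et al. (2026) prove sample size lower bounds for overfitted models sampled in continuous time. Shen et al. (2026) obtain coverage guarantees by restricting the class of scores. Scarvelis et al. (2023) observe that smoothed empirical scores generate barycentres of the data, and Theorem 4 applies to such denoisers. Ashiq et al. (2026) study trajectories trapped between modes, and Hasegawa and Yasuda (2025) relate memorisation to volume growth along the sampling flow. We know of no earlier rate of the form (3).

Our proofs borrow the shifting of Gaussian transitions from Altschuler and Chewi (2023), the maximum-entropy weights of Arroyo and Ortiz (2006), and the bump construction used in manifold estimation (Genovese et al., 2012).

## 2 Background

### 2.1 The sampler

A *grid* is a sequence $t_0>\dots>t_K=\epsilon$ with $t_0\ge1$ and $\epsilon\le1/2$. Set

$$b_k=1-\frac{t_{k+1}}{t_k},\qquad v_k=b_kt_{k+1},\qquad \Delta_k=\frac1{t_{k+1}}-\frac1{t_k}=\frac{b_k^2}{v_k}.$$

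Given a measurable denoiser $m$, the sampler is

$$y_{k+1}=(1-b_k)y_k+b_k\,m(y_k,t_k)+\sqrt{v_k}\,\zeta_k,\qquad y_0\sim\mathcal N(0,(1+t_0)I),\tag{4}$$

with independent standard Gaussians $\zeta_k$. We write $q$ for the law of $y_K$, and take $m=\hat m$ unless stated otherwise.

This is the scheme in Appendix D of Farghly et al. (2025). To see this, multiply their state at Ornstein–Uhlenbeck time $s$ by $e^s$ and put $t=e^{2s}-1$. The rescaling leaves KL divergence unchanged.

**Definition 1.** For $\kappa\in(0,1]$, a grid is *$\kappa$-regular* if $\kappa/2\le\log(t_k/t_{k+1})\le3\kappa$ for all $k$.

Their grid has steps of length $\kappa$ for $s\ge1$ and ratio $1+\kappa$ for $s\le1$. It is $\kappa$-regular, because $(s\wedge1)\frac{d}{ds}\log(e^{2s}-1)\in[1,3]$.

### 2.2 The manifold setting

Fix $1\le d<D$ and a constant $A$, sufficiently large in terms of $d$.

**Assumption 2.** The measure $\nu$ is supported on a smooth compact $d$-dimensional submanifold $M\subset B(0,A)$ without boundary and with reach at least $1/A$. Its density $f$ on $M$ is $A$-Lipschitz and takes values in $[1/A,A]$.

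We denote this class by $\mathcal P$. It contains the uniform measure $\nu_\circ$ on the unit sphere of $\mathbb R^{d+1}\subseteq\mathbb R^D$. Farghly et al. (2025) do not impose the Lipschitz condition, and we need it only in Section 5.

### 2.3 Other notation

The dataset is i.i.d. from $\nu$, and $\mathcal R=\mathbb E\,\mathrm{KL}(p_\epsilon\|q)$. The constants $c,C$ and those in $\lesssim$ depend only on $d$ and $A$, and in particular not on $D$. We write $\Sigma$ for the covariance of the data under the weights (1), so that $\nabla_y\hat m=\Sigma/t$.

## 3 Geometric grids and sampler regularisation

We begin with the grids for which sampler regularisation was proposed.

**Theorem 3.** *Let $\nu\in\mathcal P$ and let the grid be $\kappa$-regular.*

*(a) It holds that*
$$\mathcal R\lesssim\frac1\kappa\log^2\Big(\frac{2Nt_0}{\kappa\epsilon}\Big)+\frac{\rho^4}\epsilon+\frac D{t_0}.$$

*(b) Fix $\delta\in(0,1)$. Suppose that $t_0\le1/\epsilon$, that $\kappa\rho^2\ge\epsilon^{1-\delta}$, and that $\epsilon$ is small in terms of $d,A,D,\delta$. Then, for every dataset in $M$,*
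$$\mathrm{KL}(p_\epsilon\|q)\ge\frac{\delta^2}{200\,\kappa}\log^2(1/\epsilon).$$

The benefit of coarseness thus enters through the factor $1/\kappa$. It is present even for fine grids, where the factor $(1+\kappa)^{-d}$ in (2) is close to one.

A polylogarithmic error does not mean that the model has stopped memorising. The proof of (b) finds a set with $p_\epsilon$-mass at least $1/2$ and $q$-mass at most $\exp(-c\delta^2\kappa^{-1}\log^2(1/\epsilon))$.

**Proof summary.** To produce a new point, a trajectory must stay balanced between several training points. This balance is unstable. At level $t$, one step expands volume by a factor of about $1+\kappa\rho^2/t$, whereas the continuous flow expands it by about $\exp(\kappa\rho^2/t)$. Multiplying the discrete factors gives the first term of (3). For the lower bound, we show that trajectories ending far from the data must make many expanding steps. For the upper bound, we construct a balanced trajectory by inverting the sampler in the tangent directions. Only the normal error remains, and curvature makes it of order $\rho^2$. The full proof is in Appendix B.

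## 4 Lower bounds for arbitrary grids

We next show that the second term of (3) cannot be removed by tuning the grid.

**Theorem 4.** *Let $\nu=\nu_\circ$. For every dataset on the sphere, every grid, and every denoiser with values in $\operatorname{conv}(S)$,*
$$\mathrm{KL}(p_\epsilon\|q)\ge c\rho^4/\epsilon-C.$$
*For exact sampling, $\mathrm{KL}(p_\epsilon\|\hat p_\epsilon)\ge c\rho^2/\epsilon-C$.*

The grid may depend on the data and may be arbitrarily coarse. Under the hypotheses of Theorem 3(b), we have $\log(2Nt_0/\kappa\epsilon)\lesssim\log(1/\epsilon)$. The two theorems then give

$$\sup_{\nu\in\mathcal P}\mathcal R\;\asymp_\delta\;\frac{\log^2(1/\epsilon)}\kappa+\frac{N^{-4/d}}\epsilon .$$

The second term is of order one when $N\asymp\epsilon^{-d/4}$. No method is consistent at this sample size.

**Proposition 5.** *For every $\lambda>0$ there is $c_\lambda>0$ with the following property. For all small $\epsilon$ and all $N\le\lambda\epsilon^{-d/4}$, every algorithm $S\mapsto q_S$ satisfies*
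$$\sup_{\nu\in\mathcal P}\mathbb E\,\mathrm{KL}(p_\epsilon\|q_S)\ge c_\lambda.$$

Both results are proved in Appendix C.

## 5 A long final step and generalisation

The first term of (3) accumulates at noise levels below $\rho^2$. We now cross all of these levels in one step. The denoiser $m$ may be the output of any training algorithm, and we define

$$\mathcal E=\sum_{k=0}^{K-1}\Delta_k\,\mathbb E\|m(\cdot,t_k)-\hat m(\cdot,t_k)\|^2_{L^2(\hat p_{t_k})}+\kappa\log N+\frac D{t_0}.$$

The sum is an *empirical* score matching loss, with weight $\Delta_kt_k^2$ at level $t_k$. It vanishes for the empirical score.

**Theorem 6.** *Let $\nu\in\mathcal P$. Suppose that $t_0>\dots>t_{K-1}=t$ is $\kappa$-regular, with $\rho^2\le t\le\rho$ and $t\ge2\epsilon$. Then*
$$\mathcal R\lesssim\frac1{Nt^{d/2}}+\frac{t^2}\epsilon+\frac\epsilon t+C_*\mathcal E,$$
*where $C_*=e^{C/t}$. If $Nt^{d/2}\ge C\log(2/t)$, one can take $C_*$ to be a constant.*

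For $N\le\epsilon^{-d/2}$, the first three terms vanish throughout the window $\rho^2\ll t\ll\sqrt\epsilon$. Optimising $t$ gives the following.

**Corollary 7.** *Let $\mathcal R^\star=\inf_{\text{grids}}\sup_{\nu\in\mathcal P}\mathcal R$ for the empirical score, and put $z=N^{-4/d}/\epsilon$. For $\epsilon\le1/8$ and $N\le\epsilon^{-d/2}$,*
$$cz-C\le\mathcal R^\star\lesssim z+z^{d/(d+4)}+\epsilon^{1/3}.$$
*As $\epsilon\to0$ in this range, $\mathcal R^\star\to0$ if and only if $N\epsilon^{d/4}\to\infty$.*

Thus the choice of grid alone takes the memorised score to the optimal threshold. To reach the exact threshold, our proof uses a very fine grid before the last step. If $N\gg\epsilon^{-d/4}\log(1/\epsilon)$, the second case of Theorem 6 applies and polylogarithmically many steps suffice.

**Proof summary.** For a fresh point $X\sim\nu$, we find an input $Y$ whose denoised value differs from $X$ only in the normal direction. The difference is of order $t$, so the final Gaussian noise absorbs it at a cost of $t^2/\epsilon$. We then compute the density of $Y$ exactly and show that it is close to $\hat p_t$, which the earlier steps approximate. The full proof is in Appendix D.

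## 6 Conclusion and Future Work

We have found the order of sampler regularisation on geometric grids, and the limit of what any grid can achieve. At best, it improves the exact-sampling rate $N^{-2/d}/\epsilon$ to $N^{-4/d}/\epsilon$.

Several questions remain. Corollary 7 is sharp for large $z$ and locates the threshold, but it does not determine the rate as $z\to0$. Theorem 3 concerns the exact empirical score and $\kappa\le1$, and its two bounds need not match when $\kappa\rho^2/\epsilon$ is subpolynomial.

## A Further background

### A.1 Manifolds

Fix $x\in M$. Let $T$ be the tangent space at $x$, let $P$ be the projection onto it, and let $Q=I-P$. We use three standard consequences of the reach bound (Federer, 1959; Niyogi et al., 2008; Leobacher and Steinicke, 2021).

- **(G1)** For all $x'\in M$, $|Q(x'-x)|\le\frac A2|x'-x|^2$.
- **(G2)** Within a constant radius of $x$, the manifold is a graph $v\mapsto x+v+\psi(v)$ over $T$. Here $\psi$ is normal-valued, with $|\psi(v)|\lesssim|v|^2$ and $\|\nabla\psi(v)\|\lesssim|v|$. Consequently $\nu(B(x,r))\asymp r^d$ for $r\le2A$.
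- **(G3)** The nearest-point projection is smooth at distance less than $1/A$ from $M$. For normal $g$ with $|g|<1/A$, it maps $x+g$ to $x$ and has derivative $(I-\mathrm{II}_g)^{-1}P$ there. The shape operator satisfies $\|\mathrm{II}_g\|\le A|g|$.

By (G2), there is a constant $c_0\in(0,1]$ such that every dataset in $M$ satisfies

$$\nu\{x:\operatorname{dist}(x,S)\le2c_0\rho\}\le1/4.\tag{5}$$

### A.2 Preliminary lemmas

Set $\eta=10^{-4}$ and $\xi_i=x_i-x$. For a noise level $t$, define

$$R=\sup_{x'\in M}\big(\operatorname{dist}(x',S)-\eta|x'-x|\big),\qquad W=e+\sum_ie^{-\eta|\xi_i|^2/t},\qquad H=3R+2\sqrt{t\log W}.$$

**Lemma 8.** *For every $p\ge1$, $\mathbb ER^p\lesssim_p\rho^p$.*

*Proof.* If $R>r$, then some ball $B(x',r+\eta|x'-x|)$ with $x'\in M$ contains no data. Choose $j\ge0$ so that its radius lies in $[2^jr,2^{j+1}r)$. By (G2), the set $M\cap B(x,2^{j+1}r/\eta)$ has a fixed $2^{j-1}r$-net of at most $C$ points. One of them is the centre of an empty ball of radius $2^{j-1}r$. Hence $\mathbb P(R>r)\le C\sum_{j\ge0}\exp(-cN2^{jd}r^d)$. Integrating over $r\ge\rho$ gives the claim. ∎

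The next lemma localises the weights (1).

**Lemma 9.** *There is a constant $r_1\in(0,\eta/A]$ with the following property. Let $y=x+u+n$, where $u\in T$, $|u|\le r_1$, $n\perp T$ and*
$$|\langle n,\xi_i\rangle|\le\eta|\xi_i|^2\quad\text{for all }i.\tag{6}$$
*Put $\varphi_i=\frac12|\xi_i-u|^2-\langle n,\xi_i\rangle$ and $V=\sum_iw_i|\xi_i|^2$. Then*
$$|P(\hat m(y,t)-x)-u|\le\frac{|u|}{16}+H,\qquad V\le(2|u|+H)^2,\qquad \min_i\varphi_i\le2R^2+|u|^2.$$

*Proof.* Choose $r_1$ so that $|\psi(u)|\le\eta|u|$. Applying the definition of $R$ at $x+u+\psi(u)$ gives an index $j$ with $|\xi_j-u|\le R+3\eta|u|$. Therefore
$$\varphi_j\le(\tfrac12+2\eta)|\xi_j-u|^2+2\eta|u|^2\le2R^2+3\eta|u|^2.$$
Since $w_i\propto e^{-\varphi_i/t}$, Jensen's inequality gives
$$\sum_iw_i(\varphi_i-\eta|\xi_i|^2)\le t\log\sum_iw_ie^{(\varphi_i-\eta|\xi_i|^2)/t}\le t\log W+\varphi_j.$$
By (6), the left side is at least $(\frac12-4\eta)\sum_iw_i|\xi_i-u|^2-4\eta|u|^2$. Thus
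$$\sum_iw_i|\xi_i-u|^2\le8R^2+4t\log W+28\eta|u|^2\le(|u|/16+H)^2.$$
The first two claims follow from this. ∎

**Lemma 10.** *Let $\pi,p,q$ be probability densities with $p,q>0$ and $\pi\le C_*p$. Then*
$$\mathrm{KL}(\pi\|q)\le2\,\mathrm{KL}(\pi\|p)+CC_*\,\mathrm{KL}(p\|q).$$

*Proof.* Put $r=\pi/p$ and $s=q/p$. Then
$$\mathrm{KL}(\pi\|q)=\mathrm{KL}(\pi\|p)+\mathrm{KL}(p\|q)+\mathbb E_p[(1-r)\log s].$$
If $s\in[1/2,2]$, the last integrand is at most
$$\frac{(r-1)^2}{2C_*}+\frac{C_*}2\log^2s\le(r\log r-r+1)+CC_*(s-1-\log s).$$
Otherwise it is at most $C_*|\log s|\le CC_*(s-1-\log s)$. Integrate against $p$. ∎

The last lemma is a known type of discretisation bound (Reeves and Pfister, 2025; Aghapour and Bayraktar, 2026). We include its short proof. Note that (4) can be written as

$$\frac{y_{k+1}}{t_{k+1}}=\frac{y_k}{t_k}+\Delta_k\,m(y_k,t_k)+\sqrt{\Delta_k}\,\zeta_k.\tag{7}$$

**Lemma 11.** *In the setting of Theorem 6, the law $q'$ of $y_{K-1}$ satisfies $\mathbb E\,\mathrm{KL}(\hat p_t\|q')\lesssim\mathcal E$.*

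*Proof.* Fix $S$ and $m$. Let $\Theta_\lambda=\lambda\hat X+B_\lambda$, with $\hat X$ uniform on $S$ and $B$ a Brownian motion. Then $\Theta_\lambda/\lambda\sim\hat p_{1/\lambda}$. In its own filtration, $\Theta$ has drift $\mu_\lambda=\hat m(\Theta_\lambda/\lambda,1/\lambda)$, which is a martingale.

Let $\mathsf e(\lambda)=\mathbb E|\hat X-\mu_\lambda|^2$. Comparing $\Theta$ with (7) by Girsanov's theorem gives
$$\mathrm{KL}(\hat p_t\|q')\le\frac{CD}{t_0}+\frac12\sum_{k<K-1}\Big(\Delta_k\|m-\hat m\|^2_{L^2(\hat p_{t_k})}+\int_{1/t_k}^{1/t_{k+1}}\big(\mathsf e(1/t_k)-\mathsf e(\lambda)\big)d\lambda\Big).$$
The first term bounds the divergence between the initial laws. The function $\mathsf e$ is non-increasing, and $\int_0^\infty\mathsf e$ equals twice the entropy of $\hat X$ (Guo et al., 2005). So the integrals sum to at most
$$\int_0^\infty\big(\mathsf e(e^{-3\kappa}\lambda)-\mathsf e(\lambda)\big)d\lambda\le2(e^{3\kappa}-1)\log N.\qquad∎$$

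## B Proofs for geometric grids

A $\kappa$-regular grid has $\kappa/3\le b_k\le3\kappa$, $\;1-b_k\ge e^{-3}$ and $K\le2\kappa^{-1}\log(t_0/\epsilon)$.

### B.1 Proof of Theorem 3(a)

Write $L=\log(2Nt_0/\kappa\epsilon)$. By convexity, it suffices to bound $\mathbb E\,\mathrm{KL}(\mathcal N(x,\epsilon I)\|q)$ for each fixed $x\in M$. We construct a random path $(Y_k)$ with $Y_K\sim\mathcal N(x,\epsilon I)$. By data processing, it is then enough to bound its divergence from the path of the sampler.

**The normal coordinates.** Take independent $n_0\sim\mathcal N(0,t_0Q)$, $\zeta_k^\perp\sim\mathcal N(0,Q)$ and $u_K\sim\mathcal N(0,\epsilon P)$. Set
$$n_{k+1}=(1-b_k)n_k+\sqrt{v_k}\,\zeta_k^\perp,$$
so that $n_k\sim\mathcal N(0,t_kQ)$.

Let $a_i=Q\xi_i/|Q\xi_i|$, with $a_i=0$ if $Q\xi_i=0$. Let $\Gamma$ be the largest, over all $i$ and $k$, of
$$\sqrt{\log(N+e)},\qquad |u_K|/\sqrt\epsilon,\qquad|\langle n_k,a_i\rangle|/\sqrt{t_k},\qquad|\langle\zeta_k^\perp,a_i\rangle|.$$
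The Gaussian maximal inequality gives $\mathbb E\Gamma^2\lesssim L$.

**The tangent coordinates.** Define
$$U_k=48\big(R(t_k/\epsilon)^{1/8}+\Gamma\sqrt{t_k}\big).$$
Then $U_{k+1}\le(1-b_k)^{1/8}U_k\le(1-b_k/8)U_k$, and $H\le U_k/16$ at level $t_k$.

Call $k<K$ *local* if $U_k\le r_1$. The local indices form a final segment, and by (G1), $n_k$ satisfies (6) at each of them. The map
$$F_k(u)=(1-b_k)u+b_kP\big(\hat m(x+u+n_k,t_k)-x\big)$$
is the gradient of a strongly convex function on $T$, so it is a bijection. Working backwards from $u_K$, set $u_k=F_k^{-1}(u_{k+1})$ if $k$ is local, and $u_k=u_{k+1}$ otherwise.

We claim that $|u_k|\le U_k$ for local $k$. We have $|u_K|\le U_K$, so suppose that $|u_{k+1}|\le U_{k+1}$. For $|u|\le U_k$, Lemma 9 gives
$$|u_{k+1}+u-F_k(u)|\le U_{k+1}+b_kU_k/8\le U_k.$$
By Brouwer's theorem, $u\mapsto u_{k+1}+u-F_k(u)$ has a fixed point in this ball. That point is $u_k$, which proves the claim. In particular, $|u_k|\le r_1+|u_K|$ for all $k$.

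To give the path a density, let $\sigma=\kappa\epsilon^2$ and take independent $\theta_k$ uniform on the unit ball of $T$. Put
$$Y_k=x+u_k+n_k+\sigma\theta_k\quad(k<K),\qquad Y_K=x+u_K+n_K.$$
The perturbation changes each weight in (1) by a factor of at most $e^{2A\sigma/t_k}\le e^{2A}$. Let $V_k$ be the value of $V$ at $Y_k$. Using Lemma 9 for local $k$, and $V_k\le4A^2$ otherwise, we obtain $V_k\lesssim1\wedge U_k^2$.

**The likelihood ratio.** Given $S$, $(n_k)$ and $u_K$, the tangent coordinates of $Y_0,\dots,Y_{K-1}$ are independent and uniform on balls of radius $\sigma$. The log-likelihood ratio of $(Y_k)$ against (4) therefore consists of the following terms.

1. The initial normal coordinate contributes $O(D/t_0)$ in expectation.

2. The tangential normalising constants, the density of $u_K$ and the tangential prior contribute at most $C(KL+\Gamma^2)$.

3. The tangential residual at step $k$ is $u_{k+1}-F_k(u_k)+O(\sigma/\epsilon)$, since $\hat m$ is $A^2/\epsilon$-Lipschitz. The error is $O(\sqrt{v_k})$. The main part is zero for local $k$, and at most $Cb_k(1+|u_K|)$ otherwise. Squaring and dividing by $2v_k$ gives at most
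$$C\big(1+\Delta_k(1\wedge U_k^4)+\Delta_k|u_K|^2\big).$$

4. With $g_k=Q(\hat m(Y_k,t_k)-x)$, the normal transition contributes
$$\tfrac12\Delta_k|g_k|^2-\sqrt{\Delta_k}\langle g_k,\zeta_k^\perp\rangle\lesssim\Delta_kV_k^2+\Gamma^2.$$
Here (G1) gives $|g_k|\le AV_k/2$ and $|\langle g_k,\zeta_k^\perp\rangle|\le A\Gamma V_k/2$.

We have $\sum_k\Delta_k|u_K|^2\le\Gamma^2$. Since $t_k\le e^3/\lambda$ for $\lambda\in[1/t_k,1/t_{k+1}]$, we also have
$$\sum_k\Delta_k(1\wedge U_k^4)\lesssim\int_0^{1/\epsilon}\Big(\frac{R^4}{\sqrt{\lambda\epsilon}}+1\wedge\frac{\Gamma^4}{\lambda^2}\Big)d\lambda\le\frac{2R^4}\epsilon+2\Gamma^2.$$
Taking expectations and using Lemma 8 gives $\mathcal R\lesssim KL+\rho^4/\epsilon+D/t_0$. Finally, $K\le2L/\kappa$. ∎

### B.2 Proof of Theorem 3(b)

Write $\Lambda=\log(1/\epsilon)$, so that $K\le4\Lambda/\kappa$ and $\log N\le d\Lambda$. Throughout, $\epsilon$ is sufficiently small. Consider
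$$E=\{y:\operatorname{dist}(y,S)\ge c_0\rho,\ |y|\le2A\}.$$
By (5) and $\rho^2/\epsilon\ge\epsilon^{-\delta}$, we have $p_\epsilon(E)\ge1/2$. We now bound $q(E)$.

**Reaching $E$ requires many expanding steps.** Let $\Sigma_k$ be the covariance $\Sigma$ at $(y_k,t_k)$, and define
$$\chi_*=\kappa^{-1/2}\epsilon^{-\delta/4},\qquad\chi_k=\chi_*\vee\frac{\operatorname{dist}(y_k,S)}{\sqrt{t_k}},\qquad I_k=\mathbf 1\Big\{\operatorname{Tr}\Sigma_k>\frac{t_k\chi_*^2}{2e^3}\Big\}.$$
Jensen's inequality, used as in Lemma 9, gives
$$|y_k-\hat m|^2+\operatorname{Tr}\Sigma_k=\sum_iw_i|y_k-x_i|^2\le s_k,\qquad s_k:=t_k(\chi_k^2+2\log N).$$
The point $y'=(1-b_k)y_k+b_k\hat m$ satisfies
$$\operatorname{dist}(y',S)^2\le\sum_iw_i|y'-x_i|^2=(1-b_k)^2|y_k-\hat m|^2+\operatorname{Tr}\Sigma_k.$$
This is always at most $s_k$. If $I_k=0$, it is at most $(1-b_k)^2s_k+2b_k\operatorname{Tr}\Sigma_k\le(1-b_k)s_k$.

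Dividing by $t_{k+1}=(1-b_k)t_k$ and adding the noise, we obtain
$$\chi_{k+1}\le e^{3\kappa I_k/2}(\chi_k^2+2\log N)^{1/2}+\sqrt{b_k}\,|\zeta_k|.$$
Since $\chi_k\ge\chi_*$, this implies
$$\log\frac{\chi_{k+1}}{\chi_k}\le\tfrac32\kappa I_k+\kappa\epsilon^{\delta/2}\log N+2\kappa\epsilon^{\delta/4}|\zeta_k|.\tag{8}$$

Let $\mathcal G$ be the event that $\chi_0=\chi_*$ and $\sum_k|\zeta_k|\le\kappa^{-1}\epsilon^{-\delta/4}$. This sum has mean at most $K\sqrt D$ and is $\sqrt K$-Lipschitz in the noise. Gaussian concentration, applied to the sum and to $y_0$, gives
$$\mathbb P(\mathcal G^c)\le2\exp\big(-c\kappa^{-1}\epsilon^{-\delta/2}/\Lambda\big)\le e^{-\Lambda^2/\kappa}.$$
If $y_K\in E$, then $\chi_K\ge c_0\epsilon^{-\delta/4}\chi_*$. On $\mathcal G$, the last two terms of (8) sum to at most $3$. Hence
$$\sum_kI_k\ge\frac{\delta\Lambda}{8\kappa}\quad\text{on }\mathcal G\cap\{y_K\in E\}.\tag{9}$$

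**Expanding trajectories are rare.** Fix the noise $(\zeta_k)$. Each step is the gradient of a strongly convex function, so $y_0\mapsto y_K$ is a diffeomorphism. Its Jacobian is
$$J=\prod_k\det\Big((1-b_k)I+\frac{b_k\Sigma_k}{t_k}\Big)\ge\Big(\frac\epsilon{t_0}\Big)^D\prod_k\Big(1+\frac{b_k\operatorname{Tr}\Sigma_k}{t_k}\Big).$$
Each factor with $I_k=1$ is at least $\epsilon^{-\delta/2}/6e^3\ge\epsilon^{-\delta/4}$. On the event in (9), it follows that
$$\log J\ge\frac{\delta^2\Lambda^2}{32\kappa}-2D\Lambda.$$
The prior density is at most one, so a change of variables gives $\mathbb E[J\,\mathbf 1\{|y_K|\le2A\}]\le(4A)^D$. Markov's inequality and the bound on $\mathbb P(\mathcal G^c)$ now yield
$$q(E)\le\exp(-\delta^2\Lambda^2/64\kappa).$$
The result follows from $\mathrm{KL}(p_\epsilon\|q)\ge p_\epsilon(E)\log(1/q(E))-\log2$. ∎

## C Proofs for the lower bounds

By data processing, we may project onto $\mathbb R^{d+1}$ in both proofs.

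### C.1 Proof of Theorem 4

Let $\mathcal C=\operatorname{conv}(S\cup\{0\})$. Summing (7) gives
$$y_K=\sum_k\epsilon\Delta_k\,m(y_k,t_k)+G,\qquad G\sim\mathcal N\big(0,(\epsilon+\epsilon^2/t_0^2)I\big).$$
Since $\sum_k\epsilon\Delta_k\le1$, the sum lies in $\mathcal C$. Thus $h=\operatorname{dist}(\cdot,\mathcal C)^2/8\epsilon$ satisfies
$$\mathbb E_qe^h\le\mathbb Ee^{|G|^2/8\epsilon}\le2^{(d+1)/2}.$$
The Donsker–Varadhan inequality gives
$$\mathrm{KL}(p_\epsilon\|q)\ge\mathbb E_{p_\epsilon}h-C\ge\frac1{16\epsilon}\int\operatorname{dist}(x,\mathcal C)^2\,\nu_\circ(dx)-C.$$
Suppose that $|x|=1$ and $\operatorname{dist}(x,S)\ge c_0\rho$. Then $\langle x,\cdot\rangle\le1-c_0^2\rho^2/2$ on $\mathcal C$, so $\operatorname{dist}(x,\mathcal C)\ge c_0^2\rho^2/2$. By (5), such points have mass at least $3/4$, which proves the first claim. The second follows from the same argument with $S$ in place of $\mathcal C$. ∎

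### C.2 Proof of Proposition 5

Let $r=\epsilon^{1/4}$ and choose $J\asymp r^{-d}$ points $\theta_j$ on the sphere that are $5r$-separated. Let $\phi:\mathbb R^{d+1}\to[0,1]$ be smooth, supported in $B(0,1)$ and equal to one on $B(0,1/2)$. For $\omega\in\{0,1\}^J$, let $\nu_\omega$ be the image of $\nu_\circ$ under
$$F_\omega(x)=x+\alpha r^2\sum_j\omega_j\,\phi\big((x-\theta_j)/r\big)\theta_j.$$
The map $F_\omega-\mathrm{id}$ has $C^2$ norm $O(\alpha)$. For a small constant $\alpha$, the image of the sphere therefore has reach at least $1/2$ (Federer, 1959, Theorem 4.19). The change of variables formula then shows that $\nu_\omega\in\mathcal P$. Let $p^\omega$ denote its smoothing at level $\epsilon$.

The sets $E_j=\{y:|y|>1,\ |y-\theta_j|\le2r\}$ are disjoint. Let $x$ be a unit vector within $r$ of $\theta_j$, write $\phi_j=\phi((x-\theta_j)/r)$, and let $Z$ be a standard Gaussian. Then
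$$|F_\omega(x)+\sqrt\epsilon Z|^2=1+2\sqrt\epsilon\big(\alpha\omega_j\phi_j+\langle x,Z\rangle\big)+O\big(\epsilon(1+|Z|^2)\big).$$
So this point lies in $E_j$ with probability $\mathbb P(Z_1\le\alpha\omega_j\phi_j)+o(1)$, uniformly in $x$. Changing $\omega_j$ from $0$ to $1$ moves no other points $x$. It therefore raises $p^\omega(E_j)$ by at least $cr^d$.

The two corresponding laws of $S$ share mass at least $(1-Cr^d)^N\ge e^{-C'\lambda}$, namely on the event that no sample falls in the $j$th bump. Pairing the vectors that differ in coordinate $j$ and summing over $j$, we obtain
$$2^{-J}\sum_\omega\mathbb E_\omega\sum_j|q_S(E_j)-p^\omega(E_j)|\ge cJr^de^{-C'\lambda}\gtrsim e^{-C'\lambda}.$$
The inner sum is at most $2\,\mathrm{TV}(q_S,p^\omega)$. Pinsker's and Jensen's inequalities complete the proof. ∎

## D Proofs for the long final step

Write $N_t=Nt^{d/2}$, so that $1\le N_t\le t^{-d/2}$. Let $X\sim\nu$ and $Z\sim\mathcal N(0,I)$ be independent of each other and of $(S,m)$. We use the notation of Appendix A at $x=X$, with $n=\sqrt t\,QZ$, and abbreviate $\hat m(\cdot,t)$ to $\hat m$.

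### D.1 The coupling

Let $\mathcal G_1$ be the event that (6) holds and $H\le r_2$. The constant $r_2$ is chosen so that $2r_2\le r_1$ and $26A^2r_2^2\le1$.

By (G1) and a union bound, (6) fails with probability at most $2Ne^{-c/t}\lesssim t^2$. By (G2), $\mathbb EW\lesssim N_t$. Together with Lemma 8 and Markov's inequality, this gives
$$\|H^2\|_{L^p}\lesssim_pt\log(2N_t),\qquad\mathbb P(\mathcal G_1^c)\lesssim t^2.\tag{10}$$

Work on $\mathcal G_1$ and take $v\in T$ with $|v|\le H/2$. By Lemma 9, the map
$$u\mapsto v+u-P(\hat m(X+u+n)-X)$$
preserves the ball of radius $2H$. By Brouwer's theorem, $P(\hat m(X+u+n)-X)$ attains every such $v$. Hence the points $P\xi_i$ affinely span $T$, and $P\Sigma P$ is positive definite on $T$ at every input. It follows that there is a unique $u\in T$ with
$$P(\hat m(X+u+n)-X)=0.$$
Set $Y=X+u+n$ and $g=\hat m(Y)-X$. The vector $g$ is normal, and
$$|u|\le2H,\qquad V\le25H^2,\qquad|g|\le AV/2\le1/(2A).\tag{11}$$

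### D.2 The density of the coupled point

Fix $S$. The pair $(X,n)$ has density $f(x)(2\pi t)^{-(D-d)/2}e^{-|n|^2/2t}$ on the normal bundle. On $\mathcal G_1$, it can be recovered smoothly from $Y$. Indeed, by (G3), $X$ is the nearest point of $M$ to $\hat m(Y)$, and then $n=Q(Y-X)$.

The differential of this inverse map is
$$dx=(I-\mathrm{II}_g)^{-1}P\Sigma\,dy/t,\qquad Q\,dn=Q\,dy+(\text{a linear function of }dx).$$
Its Jacobian is therefore $\det(P\Sigma P/t)/\det(I-\mathrm{II}_g)$, with both determinants taken on $T$. We also have
$$\hat p_t(Y)=(2\pi t)^{-D/2}e^{-|n|^2/2t}\,\frac1N\sum_ie^{-\varphi_i/t}.$$
By the area formula, the law of $Y$ restricted to $\mathcal G_1$ has density $e^\ell$ with respect to $\hat p_t$ on its image, where
$$e^\ell=\frac{(2\pi)^{d/2}N_tf(X)}{\sum_ie^{-\varphi_i/t}}\cdot\frac{\det(P\Sigma P/t)}{\det(I-\mathrm{II}_g)}.\tag{12}$$
Lemma 9, (11) and the inequality $\log\det\le\operatorname{Tr}$ give the crude bound
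$$\ell\le C\big(\log(2N_t)+H^2/t\big)\le C/t\quad\text{on }\mathcal G_1.\tag{13}$$

**Lemma 12.** *There is an event $\mathcal G_2\subseteq\mathcal G_1$, determined by $(S,X,n)$, on which $\ell\le C$ and such that $\mathbb P(\mathcal G_2^c)\lesssim e^{-cN_t}+t^2$. For both $\mathcal G=\mathcal G_1$ and $\mathcal G=\mathcal G_2$,*
$$\mathbb E[\ell\,\mathbf 1_{\mathcal G}]\lesssim N_t^{-1}+\sqrt t,\qquad\mathbb E[|u|^2\mathbf 1_{\mathcal G}]\lesssim t,\qquad\mathbb E[V^2\mathbf 1_{\mathcal G}]\lesssim t^2.$$

*Proof.* Let $[\langle n,\xi\rangle]$ denote $\langle n,\xi\rangle$ clipped to $[-\eta|\xi|^2,\eta|\xi|^2]$. Clipping has no effect at the data points on $\mathcal G_1$. For $\theta\in T$, define
$$\Phi(\theta)=\frac1{(2\pi)^{d/2}N_tf(X)}\sum_i\exp\Big(-\frac{|\xi_i|^2}{2t}+\frac{[\langle n,\xi_i\rangle]}t+\frac{\langle\theta,\xi_i\rangle}{\sqrt t}\Big).$$
On $\mathcal G_1$, the point $\theta^*=u/\sqrt t$ minimises the convex function $\Phi$, and (12) becomes
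$$\ell=\log\det\nabla^2\Phi(\theta^*)-(d+1)\log\Phi(\theta^*)+\tfrac12|\theta^*|^2-\log\det(I-\mathrm{II}_g).\tag{14}$$
We compare $\Phi$ with $\Phi_0(\theta)=e^{|\theta|^2/2}$. Put
$$\Xi=\max_{0\le j\le3}\|\nabla^j\Phi(0)-\nabla^j\Phi_0(0)\|,\qquad\ell_1=\operatorname{Tr}\nabla^2\Phi(0)-d-(d+1)(\Phi(0)-1).$$

*Fluctuations.* Given $(X,Z)$, each entry of $\nabla^j\Phi(0)$ is a sum of i.i.d. terms bounded by $Ce^{-\eta|\xi_i|^2/t}/N_t$. Its variance is $O(1/N_t)$. By Bernstein's inequality, it deviates from its conditional mean by more than $s\le1$ with probability at most $2e^{-cN_ts^2}$. Similarly, $\mathbb P(W>C_2N_t)\le e^{-N_t}$ for a large constant $C_2$.

*Bias.* When $n=0$, the conditional mean of $\nabla^j\Phi(0)$ is $\nabla^j\Phi_0(0)+O(\sqrt t)$. This follows by integrating in the chart (G2). There $|\xi|^2=|v|^2+O(|v|^4)$, the volume element is $1+O(|v|^2)$, and $f=f(X)+O(|v|)$. The region outside the chart contributes an exponentially small amount.

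For general $n$, the conditional mean changes by at most
$$Ct^{-d/2}\int e^{-|x'-X|^2/4t}\,\frac{|\langle n,x'-X\rangle|}t\,\nu(dx').$$
By (G1), the inner product is Gaussian with standard deviation $O(\sqrt t\,|x'-X|^2)$. Minkowski's inequality shows that this change has $L^4$ norm $O(\sqrt t)$.

Define $\mathcal G_2=\mathcal G_1\cap\{W\le C_2N_t,\ \Xi\le c_2\}$ for a small constant $c_2$. We have shown that
$$\mathbb E\,\Xi^2\lesssim N_t^{-1}+t,\qquad|\mathbb E\ell_1|\lesssim\sqrt t,\qquad\mathbb P(\mathcal G_2^c)\lesssim e^{-cN_t}+t^2.\tag{15}$$

*Expansion.* On $\mathcal G_2$, we have $\|\nabla^4\Phi\|\lesssim W/N_t\lesssim1$ on the unit ball. For small $c_2$, it follows that $\nabla^2\Phi\succeq I/2$ on a ball of constant radius. Since $|\nabla\Phi(0)|\le\Xi$, convexity gives $|\theta^*|\le4\Xi$.

The first and third derivatives of $\Phi_0$ vanish at zero. So $\Phi(\theta^*)$ and $\nabla^2\Phi(\theta^*)$ differ from their values at zero by $O(\Xi^2)$. Moreover, $|u|^2\le t$ and $V\lesssim tW/(N_t\Phi(\theta^*))\lesssim t$. Substituting in (14) gives
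$$\ell=\ell_1+O(\Xi^2+t)\quad\text{on }\mathcal G_2.$$
In particular, $\ell\le C$ there. Since $|\ell_1|\mathbf 1_{\mathcal G_2^c}\lesssim\Xi^2+\mathbf 1_{\mathcal G_2^c}$, the bounds (15) prove all the claims for $\mathcal G_2$.

On $\mathcal G_1\setminus\mathcal G_2$, each of $\ell$, $|u|^2/t$ and $V^2/t^2$ is at most $C(\log(2N_t)+H^2/t)^2$, by (11) and (13). By (10), (15) and the Cauchy–Schwarz inequality, this event contributes at most
$$C(e^{-cN_t}+t)\log^2(2N_t)\lesssim N_t^{-1}+\sqrt t$$
to each of their expectations. This proves the claims for $\mathcal G_1$. ∎

### D.3 Proof of Theorem 6

Take $\mathcal G=\mathcal G_2$ if $N_t\ge C\log(2/t)$, and $\mathcal G=\mathcal G_1$ otherwise. In both cases $\mathbb P(\mathcal G^c)\lesssim t^2$. On $\mathcal G$, define $Y$ as above. On $\mathcal G^c$, set $Y=x_I+\sqrt tZ$ for an independent uniform index $I$.

Given $S$, the law of $Y$ is $\pi=(h_1+h_2)\hat p_t$, where the two terms come from $\mathcal G$ and $\mathcal G^c$. We have $h_1(Y)=e^\ell$ on $\mathcal G$, and $h_2\le1$ because $x_I+\sqrt tZ\sim\hat p_t$. By (13) and Lemma 12, $\pi\le C_*\hat p_t$ with $C_*$ as in the theorem. Convexity gives
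$$(h_1+h_2)\log(h_1+h_2)\le h_1\log h_1+h_2(1+\log C_*),$$
and hence
$$\mathbb E\,\mathrm{KL}(\pi\|\hat p_t)\le\mathbb E[\ell\,\mathbf 1_{\mathcal G}]+\frac Ct\,\mathbb P(\mathcal G^c)\lesssim N_t^{-1}+\sqrt t.$$
Lemmas 10 and 11 then yield
$$\mathbb E\,\mathrm{KL}(\pi\|q')\lesssim N_t^{-1}+\sqrt t+C_*\mathcal E.\tag{16}$$

Let $a=\epsilon/t\le1/2$. The last step of the sampler maps $y$ to $\mathcal N(ay+(1-a)m(y,t),\,\epsilon(1-a)I)$. For an independent standard Gaussian $\zeta$, the variable
$$X'=X+a\sqrt tZ+\sqrt{\epsilon(1-a)}\,\zeta$$
has law $p_\epsilon$. Compare the pair $(Y,X')$ with $(y_{K-1},y_K)$. Data processing, the chain rule and convexity give
$$\mathcal R\le\mathbb E\,\mathrm{KL}(\pi\|q')+\frac{\mathbb E\,|X+a\sqrt tZ-aY-(1-a)m(Y,t)|^2}{2\epsilon(1-a)}.\tag{17}$$

We have $\pi\le C_*\hat p_t$ and $\Delta_{K-1}=(1-a)/\epsilon$. So replacing $m$ by $\hat m$ in the last term costs a factor of two and an additive $C_*\mathcal E$. After this replacement, the vector in the numerator has norm at most $2A$ on $\mathcal G^c$. On $\mathcal G$ it equals
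$$a\sqrt t\,PZ-au-(1-a)g.$$
By (11) and Lemma 12, the last term of (17) is therefore at most
$$C\,\frac{a^2t+t^2}{\epsilon}+C_*\mathcal E\lesssim\frac\epsilon t+\frac{t^2}\epsilon+C_*\mathcal E.$$
Combining this with (16) and $2\sqrt t\le t^2/\epsilon+\epsilon/t$ completes the proof. ∎

### D.4 Proof of Corollary 7

The lower bound is Theorem 4. For the upper bound, let $t_*=(\epsilon/N)^{2/(d+4)}$, which satisfies
$$\frac1{Nt_*^{d/2}}=\frac{t_*^2}\epsilon=z^{d/(d+4)}.$$
Take $t=\max\{\rho^2,t_*,\epsilon^{2/3}\}$. Then $2\epsilon\le t\le\rho^2\vee\sqrt\epsilon\le\rho$, so Theorem 6 applies. Its first three terms are $O(z+z^{d/(d+4)}+\epsilon^{1/3})$. With $m=\hat m$, the remaining term tends to zero as $\kappa\to0$ and $t_0\to\infty$, uniformly over $\mathcal P$.

This also shows that $\mathcal R^\star\to0$ when $N\epsilon^{d/4}\to\infty$. The converse follows from Proposition 5, applied along any subsequence on which $N\epsilon^{d/4}$ is bounded. ∎
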